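# LEARNING FROM FINITELY ADDITIVE PROBABILITIES: A POSSIBILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a class of subsets of $X$. Labelled examples are drawn iid, in the sense of Dubins and Savage, from a finitely additive probability, and a rule turns the sample into a classifier. For every $\mathcal C$, either some rule makes finitely many mistakes on every sequence labelled by a member of $\mathcal C$, or every rule has error exactly $\frac12$, at all sample sizes, under some probability whose labels come from $\mathcal C$. If $\mathcal C$ is a countable union of pointwise closed classes, or if $\#X\le\aleph_1$, then $\mathcal C$ is uniformly learnable if and only if the first alternative holds and its Vapnik-Červonenkis (VČ) dimension $d$ is finite. The excess error under arbitrary noise is then $O(\sqrt{d/n}+d^4\log^2n/n)$, which is the countably additive rate for large $n$. In particular, a closed class is uniformly learnable if and only if it is a VČ class with no infinite Littlestone tree. The main tool holds for all VČ classes and all finitely additive probabilities: up to a uniform sampling error, the frequency of each set is a step function of time with at most $d$ jumps.

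> "It's a poor sort of memory that only works backwards," the Queen remarked. (Lewis Carroll, *Through the Looking Glass*)

*Key words and phrases.* Learning, finitely additive probabilities, Vapnik-Červonenkis classes, Littlestone trees.

## 1. Introduction

Al-Najjar [1] and Stinchcombe [20] argue that iid data leave a purely finitely additive probability undetermined. A decision maker, however, needs a good decision rule, and might find one without identifying the probability. This paper asks when that can be done in the basic decision problem, binary classification.

Under countable additivity and measurability conditions, a nearly best member of a class of sets can be learned exactly when the class is a VČ class [5, 21]. Without countable additivity, Theorem 1 shows that a rule can be guaranteed to beat a coin only if the class can be learned against an adversary. Theorem 2 shows that, under a closure or a cardinality assumption, this is the only new obstruction, and that in its absence the classical rate is attained for large samples. Theorem 3 is the form of the Vapnik-Červonenkis theorem that makes this possible.

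1.1. **Samples and Rules.** Let $X$ be a non-empty set, $\mathcal C$ a non-empty class of subsets of $X$, and $Z=X\times\{0,1\}$. Sets are identified with their indicators. As in [1], probabilities are defined on all subsets, and $\Delta^{fa}$ is the set of finitely additive probabilities on $Z$. A probability given on a smaller field has such extensions, and the positive results hold for each of them.

The law of $n$ iid draws is the Dubins-Savage [9] product,
$$\int g\,d\mu^n=\int\cdots\int g(z_1,\dots,z_n)\,\mu(dz_n)\cdots\mu(dz_1).\tag{1}$$
The order of integration matters. A **point mass** is a $\{0,1\}$-valued probability, and if a point mass on $\mathbb N$ vanishes on finite sets, then its draws increase with probability $1$. Thus iid samples need not be exchangeable, and the usual symmetrization arguments fail.

A **rule** $f$ assigns to each finite sample $S$ a function $f_S:X\to[0,1]$, where $f_S(x)$ is the probability of predicting the label $1$ once $x$ is seen. The **risk** of $g:X\to[0,1]$ and the best risk in $\mathcal C$ are
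$$R_\mu(g)=\int|g(x)-y|\,d\mu(x,y),\qquad R^*_\mu=\inf_{C\in\mathcal C}R_\mu(C).$$
We call $\mu$ **realizable** if $R_\mu(C)=0$ for some $C\in\mathcal C$. The class $\mathcal C$ is

(1) **uniformly learnable** if some rule has $\sup_\mu\int R_\mu(f_S)\,\mu^n(dS)\to0$, the supremum being over realizable $\mu$;

(2) **agnostically learnable** if some rule has $\limsup_n\sup_{\mu\in\Delta^{fa}}\big(\int R_\mu(f_S)\,\mu^n(dS)-R_\mu^*\big)\le0$; and

(3) **predictable** if some $\{0,1\}$-valued rule makes only finitely many mistakes, for every $C\in\mathcal C$ and every sequence $x_1,x_2,\dots$, when it predicts each $1_C(x_t)$ from the earlier labelled points.

1.2. **A Dichotomy.** No probability enters the definition of predictability. Nevertheless, it is necessary for even the weakest kind of learning from iid data.

**Theorem 1.** *For every class $\mathcal C$, exactly one of the following holds.*

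(i) *$\mathcal C$ is predictable.*

(ii) *For every rule $f$ there are a set $C\in\mathcal C$, a countable $Y\subset X$, and a probability $\mu$ carried by $D=\{(x,1_C(x)):x\in Y\}$ such that $R_\mu(f_S)=\frac12$ for every $n$ and every $S\in D^n$.*

*In* (ii)*, $\mu$ can be taken to be the average of two purely finitely additive point masses.*

1.3. **The Learnable Classes.** The **VČ dimension** of $\mathcal C$ is the supremum of the sizes of the finite sets on which $\mathcal C$ has all possible traces, and $\mathcal C$ is a **VČ class** if this is finite. A class is **closed** if it is closed in the product space $\{0,1\}^X$. This says that it contains every set that no finite body of data can show to lie outside it. The closure $\overline{\mathcal C}$ has the same finite traces as $\mathcal C$, hence the same VČ dimension. Throughout, $K$ denotes absolute constants.

**Theorem 2.** *Suppose that $\mathcal C$ is a countable union of closed classes, or that $\#X\le\aleph_1$. Then the following are equivalent.*

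(i) *$\mathcal C$ is uniformly learnable.*

(ii) *$\mathcal C$ is agnostically learnable.*

(iii) *$\mathcal C$ is a predictable VČ class.*

*If these hold and the VČ dimension is at most $d$, $d\ge1$, then there is a rule such that, for all $n\geq2$ and all $\mu\in\Delta^{fa}$,*
$$\int R_\mu(f_S)\,\mu^n(dS)\le R^*_\mu+K\sqrt{\frac dn}+K\,\frac{d^4\log^2n}{n}.\tag{2}$$
*When $R^*_\mu=0$, the square root term can be dropped. The rule takes values in $\overline{\mathcal C}$, and in $\mathcal C$ if $\mathcal C$ is a countable union of closed classes.*

For a class of dimension $d\geq 2$ and $n\ge d$, the order $\sqrt{d/n}$ cannot be improved even for finitely supported probabilities [7, Ch. 14]. Under the continuum hypothesis, Theorem 2 covers every class of subsets of a separable metric space.

An **infinite Littlestone tree** [6] is a family of points $x_s$, indexed by the finite binary strings, such that for every string $(s_1,\dots,s_k)$ some $C\in\mathcal C$ has $1_C(x_{(s_1,\dots,s_{j-1})})=s_j$ for all $j\le k$.

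**Corollary 2.1.** *On any set $X$, a closed class is uniformly learnable if and only if it is a VČ class with no infinite Littlestone tree.*

**Corollary 2.2.** *If $X$ is countable, then a class is uniformly learnable if and only if it is a countable VČ class.*

1.4. **Frequencies with Change Points.** Under countable additivity, every set in a VČ class occurs at an approximately constant rate throughout the sample. Under finite additivity the rate can change, but only $d$ times.

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. Let $\mu$ be a finitely additive probability on the subsets of any set, let $\mathcal A$ be a class of VČ dimension at most $d$, $d\geq1$, and let $n\ge2$. With $\mu^n$-probability at least $1-1/n$, for every $A\in\mathcal A$ there is a step function $p:\{1,\dots,n\}\to[0,1]$ with at most $d$ jumps such that*
$$\left|\sqrt{\sum_{t\in I}1_A(z_t)}-\sqrt{\sum_{t\in I}p(t)}\right|\le K_0\sqrt{d\log n}\quad\text{for all intervals }I\subset\{1,\dots,n\}.\tag{3}$$

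The function $p$ depends on the sample as well as on $A$. Example 2.C shows that $d$ jumps can be needed.

The proofs are in §4. The results relate to earlier work as follows.

(a) Stinchcombe [20, Lemma 4.2] shows that a countable field cannot determine a purely finitely additive point mass. Theorem 1 applies this idea to the field generated by a rule's own outputs. Neither [1] nor [20] characterizes the classes for which a good rule exists.

(b) Bousquet, Hanneke, Moran, van Handel and Yehudayoff [6] introduced infinite Littlestone trees. They used them to characterize adversarial learning, and exponential, distribution-dependent rates under countable additivity. In Corollary 2.1, the same trees decide whether there is any uniform rate. Predictability is the property that Lu [16] calls consistency.

(c) In model theory, (1) corresponds to the Morley product, studied as a sampling scheme by Gannon and Hanson [10]. It is classical there that a VČ family alternates boundedly often along an indiscernible sequence. Ben Yaacov [2] bounds the number of jumps of size $\epsilon$ for indiscernible measures; see Simon [19, Proposition 1.6]. Theorem 3 is a finite sample counterpart. It holds simultaneously over the class, and its bound on the number of jumps does not depend on their size.

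(d) Berti and Rigo [3] prove finitely additive uniform limit theorems, and Khan, Pedersen and Stinchcombe [15] study finitely additive Bayesian convergence. These papers concern empirical measures and posteriors, while Theorems 1 and 2 range over all rules.

## 2. Examples of Learnable and Unlearnable Classes

2.1. **Learnability Examples.** A predictable class has only countably many traces on each countable set (Lemma 4.1). This excludes the best known VČ class.

**Example 2.A.** *The class $\{[0,r]:r\in[0,1]\}$ has uncountably many traces on the rationals. By Theorem 1, every rule has risk exactly $\frac12$, almost surely and at every sample size, under some realizable $\mu$. The same is true of half-spaces in $\mathbb R^k$. The subclass with rational $r$ has the same traces on all finite sets. It is a countable VČ class, hence predictable and a countable union of closed classes, so it is learnable at the rate* (2).

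Learning to classify does not require learning the probabilities of the sets in the class.

**Example 2.B.** *Let $X=\omega_1$ and $\mathcal C=\{[0,\alpha):\alpha\le\omega_1\}$, a closed class of VČ dimension $1$. In an infinite Littlestone tree, the points $x_\varnothing,x_0,x_{00},\dots$ would form a decreasing sequence of ordinals. So there is no such tree, and $\mathcal C$ is learnable at the rate* (2).

*Now let $m_S(\alpha)$ be any estimate of the probability of $[0,\alpha)$ from a finite sample $S$ of points of $X$. Let $\beta(S)$ be the least countable $\alpha$ with $m_S(\alpha)>\frac12$, or $0$ if there is none. Pick a countable limit ordinal $\theta$ such that $\beta(S)<\theta$ for all samples $S$ from $[0,\theta)$, and a point mass $\rho$ with $\rho([\alpha,\theta))=1$ for all $\alpha<\theta$. For every such $S$, either $m_S(\theta)\le\frac12$ while $\rho([0,\theta))=1$, or $m_S(\beta(S))>\frac12$ while $\rho([0,\beta(S)))=0$. Thus the uniform error of estimation is always at least $\frac12$.*

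*Fitting the data is not enough either. If a purely finitely additive point mass is carried by the finite ordinals and all labels are $1$, then the smallest set in $\mathcal C$ that fits the sample has risk $1$.*

2.2. **A Change Point Example.**

**Example 2.C.** *Let $\mathcal A$ consist of the subsets of $\mathbb N$ whose indicator sequence, with a $0$ placed in front, changes value at most $d$ times. Its VČ dimension is $d$. Draws from a purely finitely additive point mass increase almost surely. So if $\{1,\dots,n\}$ is divided into $d+1$ nearly equal intervals, some $A\in\mathcal A$ has frequencies $0,1,0,\dots$ on them. For large $n$, any $p$ satisfying* (3) *for this $A$ has at least $d$ jumps.*

## 3. Discussion

Al-Najjar [1] attributes learnability to metric structure, and Stinchcombe [20] attributes it to countable additivity. For classification, metric structure does not decide the matter. The intervals in $[0,1]$ are unlearnable, while every countable VČ class on an unstructured set is learnable. Theorem 1 also supports Kelly's [14, Ch. 13] view that probabilistic convergence theorems owe much of their advantage over worst-case guarantees to countable additivity.

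On the other hand, finite additivity does not bring the complete failure of learning suggested in [20, §3]. In Example 2.B, nearly optimal decisions are learned at the classical rate even though the probabilities of the sets in the class cannot be uniformly estimated.

There are three limits to the results. First, I have not proved that (iii) implies (i) in Theorem 2 when $\#X>\aleph_1$ and $\mathcal C$ is arbitrary. The implications (ii)$\Rightarrow$(i)$\Rightarrow$(iii) need no assumption. Second, the rules are built with the Axiom of Choice, and the factor $d^4\log^2n$ is not claimed to be optimal.

Third, rules are functions of the sample and have no random seed drawn in advance. This matters. Suppose that a statistician could first draw a finite subclass from a point mass under which each fixed $C\in\mathcal C$ is almost surely included. Minimizing the number of errors over that subclass would then learn any VČ class. Here, finite additivity is a property of the data, and the statistician has no such device.

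## 4. Proof

The argument has six parts.

- 4.1 Collect the properties of $\mu^n$ and the classical inequalities that are used.
- 4.2 Prove Theorem 1.
- 4.3 Prove Theorem 3 by counting traces on a much larger sample.
- 4.4 Use Theorem 3 and a well-ordering to learn unions of closed classes with probability $\frac14$.
- 4.5 Obtain the same guarantee when $\#X\le\aleph_1$.
- 4.6 Raise the probability, allow noise, and deduce Theorem 2 and its corollaries.

4.1. **The Product $\mu^n$ and Classical Inequalities.** Three properties are immediate from (1).

(P1) For bounded $g$, $\int g\,d\mu^{m+n}=\iint g(u,v)\,\mu^n(dv)\,\mu^m(du)$.

(P2) If $t_1<\dots<t_k$, then $(z_{t_1},\dots,z_{t_k})$ has law $\mu^k$.

(P3) For a fixed finite partition, the cells containing $z_1,\dots,z_n$ are iid in the ordinary sense.

By linearity, an average over a finite set can be interchanged with any of these integrals.

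The following standard facts are used only on finite probability spaces. In them, $\mathcal A$ has VČ dimension at most $d$, $d\ge1$, and $P_n$ is the empirical distribution of $n$ draws from a finitely supported $P$.

(T1) $\mathcal A$ has at most $(N+1)^d$ traces on $N$ points [8, Ch. 4].

(T2) If $T$ is a sum of independent indicators and has mean $s$, then $\Pr(|\sqrt T-\sqrt s|>a)\le2e^{-a^2}$. This follows from the Chernoff bounds, because $x\log(x/s)-x+s\ge(\sqrt x-\sqrt s)^2$.

(T3) The average of $m$ draws without replacement from a population of zeros and ones differs from the population mean by more than $\gamma$ with probability at most $2e^{-2m\gamma^2}$ [12].

(T4) $E\sup_{A\in\mathcal A}|P_n(A)-P(A)|\le K\sqrt{d/n}$ [8, Chs. 3–4].

(T5) With probability at least $\frac78$, every $A\in\mathcal A$ with $P_n(A)=0$ has $P(A)\le Kd\log(2n)/n$ [5].

By (P3), (T4) and (T5) also hold for finitely additive probabilities when $\mathcal A$ is finite.

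The **error set** of $H\subset X$ is $\{(x,y):1_H(x)\ne y\}$. The error sets of a class have the same VČ dimension as the class. We write $e(H,B)$ for the number of terms of the sample $B$ that lie in the error set of $H$.

4.2. **The Dichotomy.** The first lemma is the locking argument of Blum and Blum [4]. A version of its last assertion is in [16].

**Lemma 4.1.** *Suppose that $f$ witnesses the predictability of $\mathcal C$. For every $C\in\mathcal C$ and $Y\subset X$, there is a finite sample $S$ from $Y$, labelled by $C$, with $f_S=1_C$ on $Y$. In particular, $\mathcal C$ has countably many traces on each countable set.*

*Proof.* Otherwise every such sample can be extended by a point of $Y$ at which $f$ errs, and this produces a sequence with infinitely many mistakes. A countable $Y$ has only countably many finite labelled samples. □

*Proof of Theorem 1.* If (i) holds, Lemma 4.1 gives a sample from $D$ with risk $0$, so (ii) fails.

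Suppose that (i) fails, and let $f$ be any rule. Consider the formal Boolean combinations of the symbols
$$\{x_i\}\qquad\text{and}\qquad\{x:f_{(z_{i_1},\dots,z_{i_k})}(x)>r\},$$
where $k\ge0$, the indices are positive integers, and $r$ is rational. There are countably many such expressions, and we fix an enumeration of them. Given labelled points $z_i=(x_i,y_i)$, an expression defines a subset of $X$ as soon as all the points it mentions have been seen.

Define a new rule by Gold's [11] method of enumeration. After $t$ observations, predict with the first expression that mentions only indices up to $t$ and fits all $t$ labels. If the labels come from a set, then some finite union of singletons fits them, so there is such an expression.

Since (i) fails, the new rule makes infinitely many mistakes on some sequence $x_1,x_2,\dots$ labelled by some $C\in\mathcal C$. Let $Y=\{x_1,x_2,\dots\}$. The traces on $Y$ of the sets defined by the expressions form a field $\mathcal F^\circ$ of subsets of $Y$.

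We claim that $C\cap Y\notin\mathcal F^\circ$. If some expression agreed with $C$ on $Y$, then from some time on only it and its finitely many predecessors would be used. An expression that errs is never used again, so there would be finitely many mistakes.

It follows that $\mathcal I=\{A\in\mathcal F^\circ:A\cap C\in\mathcal F^\circ\}$ is a proper ideal of $\mathcal F^\circ$. It contains the singletons. Let $\mathbb U$ be an ultrafilter of $\mathcal F^\circ$ disjoint from $\mathcal I$. Each $A\in\mathbb U$ meets both $C$ and $Y\setminus C$, since otherwise $A\cap C$ would be $\varnothing$ or $A$. Hence $\mathbb U$ extends to an ultrafilter of subsets of $Y$ containing $Y\cap C$, and to another containing $Y\setminus C$.

Let $\rho_1$ and $\rho_0$ be the corresponding point masses. They vanish on the finite subsets of the countable set $Y$, so they are purely finitely additive. They agree on $\mathcal F^\circ$, so for every finite sample $S$ from $Y$ labelled by $C$, the integrals $\int f_S\,d\rho_1$ and $\int f_S\,d\rho_0$ have a common value $a$. Let $\mu$ be the image of $\frac12(\rho_0+\rho_1)$ under $x\mapsto(x,1_C(x))$. Then $R_\mu(f_S)=\frac12(1-a)+\frac12a=\frac12$. □

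4.3. **The Uniform Law.** We draw the sample from a much larger one, as in Simon's symmetrization [19, §3]. A change in the frequency of a set chosen from the small sample reveals the position of one of its points in the large sample. By (T1), there are too few traces to reveal $d+1$ positions.

*Proof of Theorem 3.* If $n\le d$, take $p(t)=1_A(z_t)$. Assume that $n>d$ and that $\mathcal A$ is non-empty. Call a sample $z$ **bad** if some $A\in\mathcal A$ has no $p$ as in the theorem. Let $A(z)$ be such a set when $z$ is bad, and any member of $\mathcal A$ otherwise.

Put $\gamma=1/(10n^2)$. Let $M\geq 10n$ be an integer, which will tend to infinity, and let $m=\lceil\log^2M\rceil$. Divide $\{1,\dots,nM\}$ into consecutive intervals $J_1,\dots,J_n$ of length $M$. Draw $w=(w_1,\dots,w_{nM})$ from $\mu^{nM}$, and choose $u_t$ uniformly from $J_t$, independently of each other and of $w$. By (P2), $z=(w_{u_1},\dots,w_{u_n})$ has law $\mu^n$. Set $A=A(z)$.

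For a non-empty set $I$ of indices, let $\operatorname{fr}(I)$ be the proportion of $j\in I$ with $w_j\in A$. With $u_0=0$ and $u_{n+1}=nM+1$, define the gaps and their frequencies by
$$\Gamma_t=\{j:u_t<j<u_{t+1}\},\qquad q_t=\operatorname{fr}(\Gamma_t),\qquad t=0,\dots,n.$$
Call $(w,u)$ **regular** if

- for $t=1,\dots,n$, there are at least $m$ elements of $J_t$ on each side of $u_t$; and
- for $t=0,\dots,n$, every interval $I\subset\Gamma_t$ of length at least $m$ has $|\operatorname{fr}(I)-q_t|\le\gamma$.

For a regular pair, call $t\in\{1,\dots,n\}$ a **break** if $|q_t-q_{t-1}|>4\gamma$.

*Step 1. The probability that $(w,u)$ is regular tends to $1$.* The first condition fails with probability at most $2nm/M$. Fix a $u$ that satisfies it, and fix $t$.

For $G\subset\Gamma_t$, consider the event that $w_j\in A$ for all $j\in G$. It depends on the subsequence indexed by $\{u_1,\dots,u_n\}\cup G$, and the positions of $G$ within that subsequence are determined by $\#G$. By (P2), its probability depends only on $\#G$. By inclusion-exclusion, the indicators $1_A(w_j)$, $j\in\Gamma_t$, are exchangeable (compare [18]). Given their sum, they are therefore arranged uniformly at random.

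By (T3), the second condition fails with probability at most $2(nM)^2e^{-2m\gamma^2}$. Both bounds tend to $0$.

*Step 2. The probability that $(w,u)$ is regular and has more than $d$ breaks tends to $0$.* Fix $w$ and a set $T\subset\{1,\dots,n\}$ of size $d+1$. Let $\mathcal U$ be the set of $u$ for which $(w,u)$ is regular and every $t\in T$ is a break.

Suppose that $u,u'\in\mathcal U$ give the same trace $\{j:w_j\in A\}$, and that $u'_t>u_t+m$ for some $t\in T$. Let $I^-$ and $I^+$ be the intervals of length $m$ immediately before and after $u_t$. Both lie in $J_t$. For $u$, they lie in the gaps $\Gamma_{t-1}$ and $\Gamma_t$, so their frequencies differ by more than $2\gamma$. For $u'$, both lie in the gap $\Gamma_{t-1}$, so their frequencies differ by at most $2\gamma$. This is a contradiction.

Thus, within $\mathcal U$, the trace confines each $u_t$, $t\in T$, to at most $m+1$ values. By (T1),
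$$\Pr(u\in\mathcal U)\le(nM+1)^d\left(\frac{m+1}{M}\right)^{d+1}.$$
This tends to $0$ uniformly in $w$, and the number of sets $T$ does not depend on $M$.

*Step 3.* For $B\in\mathcal A$, let $r_t(B)$ be the proportion of $j\in J_t$ with $w_j\in B$. *For every $M$ and $w$, with probability at least $1-1/(2n)$ over $u$,*
$$\left|\sqrt{\sum_{t\in I}1_B(z_t)}-\sqrt{\sum_{t\in I}r_t(B)}\right|\le K\sqrt{d\log n}\tag{4}$$
*for all $B\in\mathcal A$ and all intervals $I\subset\{1,\dots,n\}$.*

Generate $u_t$ by drawing $k$ independent uniform indices from $J_t$ and then choosing one of the $k$ draws uniformly. Let $r'_t(B)$ be the proportion of these $k$ indices $j$ with $w_j\in B$. By (T4), Markov's inequality and $d<n$, we can take $k\le Kn^5$ so that
$$\sum_t\sup_B|r'_t(B)-r_t(B)|\le1$$
with probability at least $1-1/(4n)$.

Given the $kn$ indices, there are at most $(kn+1)^d$ traces and $n^2$ intervals to consider. By (T2) and a union bound, (4) holds with $r'_t$ in place of $r_t$ with probability at least $1-1/(4n)$. The claim follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

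*Step 4.* Suppose that $(w,u)$ is regular, has at most $d$ breaks, and satisfies (4). Let $p(t)=q_s$, where $s$ is the last break with $s\le t$, and $s=0$ if there is none. Then $p$ has at most $d$ jumps, and $|p(t)-q_t|\le4n\gamma$.

The set $J_t$ consists of $u_t$, an interval in $\Gamma_{t-1}$, and an interval in $\Gamma_t$, and both intervals have length at least $m$. So if $t$ is not a break, then $|r_t(A)-q_t|\le5\gamma+1/M$. Therefore
$$\sum_{t=1}^n|r_t(A)-p(t)|\le d+n(4n\gamma+5\gamma+1/M)\le d+1.$$
Together with (4), this gives (3) for $A=A(z)$ with an absolute constant $K_0$. For this $K_0$, the sample $z$ is not bad. Letting $M\to\infty$ shows that the bad samples have probability at most $1/(2n)$. □

4.4. **Unions of Closed Classes.** In §§4.4 and 4.5, $\mathcal C$ has VČ dimension at most $d$, $d\ge1$, and $L=8d+1$. For a positive integer $b$, call a map $\Phi:Z^{Lb}\to\overline{\mathcal C}$ **accurate** if, for every realizable $\mu$,
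$$\mu^{Lb}\big(R_\mu(\Phi)\le\epsilon_b\big)\ge\tfrac14,\qquad\text{where }\ \epsilon_b=K_1\frac{d^3\log(Lb)}{b}\tag{5}$$
and $K_1$ is a sufficiently large absolute constant.

Taking the first set in a well-ordering that fits the data is a familiar device, used for example in [17]. We will take the last one, and the next lemma shows that this can be done.

**Lemma 4.2.** *Let $\mathcal C=\bigcup_{k\geq1}\mathcal C_k$, where each $\mathcal C_k$ is closed and has no infinite Littlestone tree. There is a linear order $\preceq$ on $\mathcal C$ such that*

(a) *$\mathcal V\cap\mathcal C$ has a largest element whenever $\mathcal V$ is closed and meets $\mathcal C$; and*

(b) *$\{H\in\mathcal C:H\succeq C\}$ is well-ordered for every $C\in\mathcal C$.*

*Proof.* Every non-empty $\mathcal D\subset\mathcal C_k$ has an isolated point. Otherwise, pick an $x$ on which two members of $\mathcal D$ differ. The two parts into which $x$ splits $\mathcal D$ are non-empty and relatively open, so they have no isolated points. Repeating this builds an infinite Littlestone tree.

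Enumerate $\mathcal C_k$ by transfinite recursion, taking $H_\alpha$ to be an isolated point of $\mathcal D_\alpha=\mathcal C_k\setminus\{H_\beta:\beta<\alpha\}$. By induction, each $\mathcal D_\alpha$ is closed. If a closed $\mathcal V$ meets $\mathcal C_k$, then the sets $\mathcal V\cap\mathcal D_\alpha$ with $H_\alpha\in\mathcal V$ are nested, compact and non-empty. A point of their intersection is the last element of $\mathcal V\cap\mathcal C_k$ in the enumeration.

Let $k(H)$ be the least $k$ with $H\in\mathcal C_k$. Set $H\succ H'$ if $k(H)<k(H')$, or if $k(H)=k(H')$ and $H$ comes after $H'$ in the enumeration of $\mathcal C_{k(H)}$. For (a), take the last element of $\mathcal V\cap\mathcal C_k$, where $k$ is least such that this set is non-empty. For (b), the set in question is a finite ordered sum of well-ordered sets. □

The next lemma takes the place of exchangeability. A later sample can almost surely give a larger ordinal than an earlier one, but it gives a smaller one at most half of the time.

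**Lemma 4.3.** *If $\varphi$ maps $Z^k$ into a well-ordered set and $(W,W')$ has law $\mu^{2k}$, then $\Pr(\varphi(W)>\varphi(W'))\le\frac12$.*

*Proof.* Let $F(\alpha)=\mu^k(\varphi<\alpha)$. By (P1), the probability is
$$\int F(\varphi)\,d\mu^k=\int_0^1\mu^k(F(\varphi)>s)\,ds.$$
This identity holds for finitely additive probabilities by uniform approximation with simple functions. If $\{F(\varphi)>s\}$ is non-empty, let $\alpha$ be least with $F(\alpha)>s$. Then $\mu^k(F(\varphi)>s)\le\mu^k(\varphi\ge\alpha)=1-F(\alpha)<1-s$. Integrate over $s$. □

**Lemma 4.4.** *If $\mathcal C$ is as in Lemma 4.2, then for every $b$ there is an accurate map with values in $\mathcal C$.*

*Proof.* Put $N=bL(L+1)/2$ and $\lambda=K_0\sqrt{d\log N}$, and note that $N\geq45$. A **block** is a sample of length $b$. For blocks $B_1,\dots,B_L$, define the closed class
$$\mathcal V(B_1,\dots,B_L)=\big\{H\subset X:\sqrt{e(H,B_j)}\le2\lambda j\ \text{ for }j=1,\dots,L\big\}.$$
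Thus more errors are tolerated on later blocks. Let $\Phi(B_1,\dots,B_L)$ be the largest element of $\mathcal V(B_1,\dots,B_L)\cap\mathcal C$, or any member of $\mathcal C$ if the intersection is empty.

Suppose that $R_\mu(C)=0$ with $C\in\mathcal C$. We may replace $Z$ by $\{(x,1_C(x)):x\in X\}$, which has probability $1$. Then $C$ always belongs to $\mathcal V$, so $\Phi$ takes its values in the well-ordered set $\{H:H\succeq C\}$.

Draw a sample of length $N$ and divide it, in order, as
$$B_1,\ G_1,\ B_2,\ G_2,\ \dots,\ B_{L-1},\ G_{L-1},\ B_L,$$
where each $B_i$ is one block and $G_i$ consists of $L-i$ blocks. Let $H=\Phi(B_1,\dots,B_L)$. For $i<L$, let $E_i$ be the event that $H\in\mathcal V(B_1,\dots,B_i,G_i)$.

Apply Theorem 3 to the error sets of $\mathcal C$. With probability at least $1-1/N$, the error set of $H$ has a step function $p$ satisfying (3) with right side $\lambda$. This $p$ is constant on all but at most $d$ of the $L-1$ stretches $(B_i,G_i)$. If it is constant on $(B_i,G_i)$, then every block $B$ of $G_i$ satisfies
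$$\sqrt{e(H,B)}\le\sqrt{e(H,B_i)}+2\lambda\le2\lambda(i+1),$$
so $E_i$ occurs. Hence $\sum_{i<L}\Pr(E_i^c)\le d+(L-1)/N$. Since $L-1=8d$, there is an $i<L$ with $\Pr(E_i^c)\le\frac18+\frac1{45}$.

Fix this $i$, and write
$$U=(B_1,\dots,B_i),\qquad W=G_i,\qquad W'=(B_{i+1},\dots,B_L).$$
These occur in the order $U,W,W'$, so by (P2) they form an iid sample. On $E_i$, the set $H=\Phi(U,W')$ belongs to $\mathcal V(U,W)$, and therefore
$$\Phi(U,W)\succeq\Phi(U,W').$$
By (P1) and Lemma 4.3, applied to $\Phi(U,\cdot)$ for each fixed $U$, strict inequality has probability at most $\frac12$. Consequently
$$\Pr\big(\Phi(U,W)=\Phi(U,W')\big)\ge\tfrac12-\tfrac18-\tfrac1{45}.\tag{6}$$

On the event in (6), $\sqrt{e(\Phi(U,W),B_L)}\le2\lambda L$. The block $B_L$ is drawn after $(U,W)$. So for each fixed $(U,W)$, this error count is binomial with mean $bR_\mu(\Phi(U,W))$. By (T2), outside an event of probability at most $2e^{-4}$, the square root of the mean exceeds the square root of the count by at most $2$. Thus
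$$R_\mu(\Phi(U,W))\le\frac{(2\lambda L+2)^2}{b}\le\epsilon_b$$
with probability at least $\frac12-\frac18-\frac1{45}-2e^{-4}>\frac14$. Since $(U,W)$ has law $\mu^{Lb}$, this is (5). □

4.5. **Domains of Cardinality at Most $\aleph_1$.**

**Lemma 4.5.** *If $\#X\le\aleph_1$ and $\mathcal C$ is predictable, then for every $b$ there is an accurate map.*

*Proof.* Identify $X$ with an ordinal $\kappa\le\omega_1$, and let $f$ witness predictability. For each finite labelled sample $S$, choose $H_S\in\overline{\mathcal C}$ that agrees with $f_S$ on as long an initial segment of $X$ as possible. A longest such segment exists because $\overline{\mathcal C}$ is compact. For each $\delta<\kappa$, fix an enumeration of the countable list
$$\{H_S:\text{all points of }S\text{ lie in }[0,\delta]\}.$$
Let $\delta$ be the largest of the first $8b$ sample points. Define $\Phi$ to be the first set in the list for $\delta$ that makes no error on the next $b$ examples, or any member of $\mathcal C$ if there is none.

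Suppose that $R_\mu(C)=0$ with $C\in\mathcal C$, and let $\nu$ be the marginal of $\mu$ on $X$. Let $\alpha\le\kappa$ be least with $\nu([0,\alpha))\ge1-1/(8b)$. By Lemma 4.1, some sample $S$ from $[0,\alpha)$ has $f_S=1_C$ on $[0,\alpha)$. Then $H_S$ also agrees with $C$ there, so $R_\mu(H_S)\le1/(8b)$.

Choose $\beta<\alpha$ such that the points of $S$ lie in $[0,\beta]$. By the minimality of $\alpha$, $\nu([\beta,\kappa))>1/(8b)$. So with probability at least $1-e^{-1}$, we have $\delta\ge\beta$, and $H_S$ is in the list.

Fix first $8b$ examples for which this happens. With probability at least $\frac78$, $H_S$ makes no error on the next $b$ examples. In that case $\Phi$ also makes no error on them, and it belongs to the fixed finite class consisting of $H_S$ and its predecessors in the list. Apply (T5) to the error sets of that class. It follows that $R_\mu(\Phi)\le Kd\log(2b)/b\le\epsilon_b$ with overall probability at least $\frac34(1-e^{-1})>\frac14$. □

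4.6. **Confidence and Noise.** The relabelling in the next proof is the reduction of Hopkins, Kane, Lovett and Mahajan [13].

**Lemma 4.6.** *Suppose that $\mathcal C$ has VČ dimension at most $d$, $d\geq1$, and has an accurate map for every $b$. Then some rule with values in $\overline{\mathcal C}$ satisfies* (2)*, and satisfies it without the square root term when $R^*_\mu=0$. If the accurate maps take values in $\mathcal C$, then so does the rule.*

*Proof.* Put $\ell=\lceil4\log n\rceil$ and $b=\lfloor n/(2\ell L)\rfloor$. If $b=0$, the last term of (2) is at least $1$ for large enough $K$, and any member of $\mathcal C$ will do. Otherwise $\epsilon_b\le Kd^4\log^2n/n$.

Divide the first $\ell Lb$ examples into $\ell$ consecutive batches of length $Lb$. Relabel each batch in every way that is realized by a member of $\mathcal C$, and apply $\Phi$ to each result. By (T1), this gives a class $\mathcal H\subset\overline{\mathcal C}$ with at most $\ell(n+1)^d$ members. The rule chooses a set $\widehat H\in\mathcal H$ with the fewest errors on the remaining examples, of which there are at least $n/2$.

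Fix $\mu\in\Delta^{fa}$ and $C\in\mathcal C$, and let $\mu_C$ be the image of $\mu$ under $(x,y)\mapsto(x,1_C(x))$. It is realizable, a batch relabelled by $C$ has law $\mu_C^{Lb}$, and $R_\mu(H)\le R_\mu(C)+R_{\mu_C}(H)$ for every $H$. By (P1), events determined by different batches are independent. So by (5),
$$\min_{H\in\mathcal H}R_\mu(H)\le R_\mu(C)+\epsilon_b\tag{7}$$
except with probability at most $(3/4)^\ell\le1/n$.

Now fix the batches. Then $\mathcal H$ is a fixed finite class of VČ dimension at most $d$. By (T4), the expected risk of $\widehat H$ is at most $\min_{\mathcal H}R_\mu+K\sqrt{d/n}$. Integrating over the batches, using (7), and taking the infimum over $C$ gives (2).

For the second bound, again fix the batches. By (T2) and a union bound over $\mathcal H$, with probability at least $1-1/n$,
$$\sqrt{R_\mu(\widehat H)}\le\min_{H\in\mathcal H}\sqrt{R_\mu(H)}+K\sqrt{d\log n/n}.$$
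Squaring and using (7) bounds the expected risk by $2R^*_\mu+2\epsilon_b+Kd\log n/n$. □

*Proof of Theorem 2.* Plainly (ii) implies (i).

Suppose that (i) holds. Alternative (ii) of Theorem 1 would give every rule an expected risk of $\frac12$ at all sample sizes under some realizable $\mu$, so $\mathcal C$ is predictable. Suppose that $\mathcal C$ has all traces on some set of $2n$ points. Take the uniform distribution on that set and average over its labellings. Every rule then has expected risk at least $\frac14$ after $n$ draws for some labelling. So this cannot happen for large $n$, and $\mathcal C$ is a VČ class. This proves (iii).

Suppose that (iii) holds. If $\#X\le\aleph_1$, Lemma 4.5 supplies accurate maps. Now let $\mathcal C$ be a countable union of closed classes $\mathcal C_k$. If some $\mathcal C_k$ had an infinite Littlestone tree, then by compactness each infinite branch would be realized by a member of $\mathcal C_k$. Different branches give different traces on the countable set of nodes, contrary to Lemma 4.1. So Lemma 4.4 supplies accurate maps with values in $\mathcal C$. In both cases, Lemma 4.6 gives (ii) and the stated bounds. □

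*Proof of the Corollaries.* A uniformly learnable class is a predictable VČ class. If it is closed, the last paragraph shows that it has no infinite Littlestone tree. If $X$ is countable, Lemma 4.1 shows that the class is countable. Conversely, Lemmas 4.4 and 4.6 apply to a closed VČ class with no infinite Littlestone tree. They also apply to a countable VČ class, which is a countable union of one-element classes. □
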